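# Robust MPC with Constant Parametric and Additive Uncertainty: The Logarithmic Price of Disturbance Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider constrained linear systems whose matrices are constant, unknown, and lie in a polytope with $n$ vertices. The state is measured, but the additive disturbance is not. We observe that the feedback gains in the robust Model Predictive Controller (MPC) of Bujarbaruah, Rosolia, Stürz, Zhang and Borrelli can always be set to zero. A small change in their constraint tightening makes the gains effective, but the resulting program can be feasible when no controller satisfies the constraints. We prove that multiplying its two first-order offline bounds by $1+\ln n$ restores the guarantee, by means of a nonlinear state feedback. For the $\infty$-norm tightening, and in the worst case over dimensions and horizons, this multiplier is optimal up to an additive $o(1)$. The same threshold governs the conversion of arbitrary disturbance feedback into state feedback. Finally, we construct systems on which the corrected program tolerates $(1-o(1))\,n/\ln n$ times more parametric uncertainty than any affine state feedback, and than any controller that is robust to time-varying parameters.

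## 1 Introduction

Robust MPC plans over feedback policies, so that its predictions account for the controller's reaction to future uncertainty. When the only uncertainty is additive, a standard choice is a policy affine in past disturbances [2, 3]. These disturbances can be recovered from the measured states, and Goulart, Kerrigan and Maciejowski [2] proved that such policies are equivalent to affine state feedback with memory.

When the system matrices are also uncertain, the measurements reveal only the sum of the disturbance and the model error. Tube MPC [4], net-additive MPC [5] and System Level Synthesis [6] avoid this difficulty by feeding back the state or the combined error. Separate gains for the two errors appear in the feasibility certificates of [7], for time-varying parameters. Bujarbaruah et al. [1] feed back the disturbance alone and bound the effect of the model error offline. Their first-order bounds are computed for constant matrices. They note that the disturbance cannot be measured, and refer to [2] for a state feedback implementation.

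We ask how much tightening is needed for such an implementation to exist. Our results are as follows.

- The gains in [1] never enlarge the feasible set or lower the cost (Proposition 1). We modify the tightening so that they can cancel disturbances, and multiply the first-order bounds by a number $\kappa$. If $\kappa\ge1+\ln n$, every feasible plan can be implemented from state measurements, for constant matrices in a polytope with $n$ vertices (Theorem 1).

- For the $\infty$-norm tightening, this multiplier is optimal up to an additive $o(1)$ as $n\to\infty$. Below it, there are systems for which the program is feasible and every causal state feedback violates the constraints (Theorem 2). The choice $\kappa=1$ already fails for $n=2$. Corollary 1 states the threshold for general policies, without reference to any tightening.

- On an explicit family of systems, the corrected program tolerates at least $(n-1)/(2+\ln n)$ times the parametric uncertainty tolerated by any affine state feedback, or by any controller robust to time-varying parameters (Theorem 3).

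Our implementation selects models consistent with the data. Ho et al. [8] introduced a framework for this in which the total movement of the selected model is bounded; see [9] for an exact scalar result. We bound a different quantity. Splitting an observed error nonlinearly among linear controllers appears in [10], and other separations between nonlinear and linear robust control appear in [11, 12].

Two ingredients come from online algorithms. The update behind Theorem 1 adapts online covering [13, 14], in its entropy projection form [15]. The harmonic adversary in Lemma 2(i) is standard [14, 16]. That adversary does not give the correct additive constant here, and Lemma 2(ii) supplies a different one that does.

### Notation

We write $\|\cdot\|$ for the $\infty$-norm and its induced matrix norm, and $\|\cdot\|_1$ for the sum of the absolute entries of a vector. Vector inequalities are entrywise. The symbols $\oplus$ and $\otimes$ denote the Minkowski sum and the Kronecker product. The unit vectors are $e_j$, and $\mathbf 1$ is the vector of ones. We set $\Lambda(S)=\mathrm{conv}\{e_j:j\in S\}$, $\Lambda_n=\Lambda(\{1,\dots,n\})$ and $H_n=\sum_{j=1}^n1/j$.

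## 2 Problem Formulation

Consider the system

$$x_{t+1}=A(\lambda_t)x_t+B(\lambda_t)u_t+w_t,\qquad x_0=x_S,\tag{1}$$

with $x_t\in\mathbb R^d$, $w_t\in\mathbb W$, $\lambda_t\in\Lambda_n$, and

$$A(\lambda)=\bar A+\sum_{j=1}^n\lambda_j\Delta_A^{(j)},\qquad B(\lambda)=\bar B+\sum_{j=1}^n\lambda_j\Delta_B^{(j)}.$$

The true plant has a constant, unknown parameter $\lambda_t=\lambda^{\rm tr}$. The model of [1], with $n_a$ vertices for $A$ and $n_b$ for $B$, is covered by $n=n_an_b$.

An *instance* consists of (1), constraint sets $\mathcal X$ and $\mathcal U$ with $x_S\in\mathcal X$, a horizon $N$, and a gain $K$. Following [1], we require that:

- $\mathcal X$, $\mathcal U$ and $\mathbb W$ are polytopes with the origin in their interior;
- $A(\lambda)+B(\lambda)K$ is Schur stable for every $\lambda\in\Lambda_n$;
- the maximal robust positive invariant subset $\mathcal X_N$ of $\{x\in\mathcal X:Kx\in\mathcal U\}$ under $u=Kx$ is a nonempty polytope.

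A trajectory is *safe* if $x_t\in\mathcal X$ and $u_t\in\mathcal U$ for $t<N$, and $x_N\in\mathcal X_N$. The input $u=Kx$ then satisfies the constraints at all later times.

A *state feedback* has the form $u_t=\pi_t(x_0,\dots,x_t)$. A *disturbance feedback* has the form $u_t=\psi_t(w_0,\dots,w_{t-1})$. The maps are arbitrary, so state feedback includes adaptive controllers. Only state feedback can be applied to the plant.

**Definition 1 (Spread).** The spread of a finite sequence $(\lambda_t)$ in $\Lambda_n$ is

$$\sum_{j=1}^n\max_t\lambda_{t,j}.$$

A feedback of either kind is *$\kappa$-safe* if its trajectory is safe for all disturbances in $\mathbb W$ and all parameter sequences of spread at most $\kappa$.

The spread lies in $[1,n]$, and equals $1$ exactly for constant sequences. Thus $1$-safety is robustness to constant parameters, and $n$-safety is robustness to arbitrary time variation.

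**Definition 2 (Threshold).** The number $\kappa_n^\star$ is the infimum of all $\kappa\ge1$ with the following property: every instance with $n$ vertices that has a $\kappa$-safe disturbance feedback also has a $1$-safe state feedback.

For a known model the disturbance can be recovered, so $\kappa_1^\star=1$.

## 3 Robust MPC Design

### 3.1 Predicted State Evolution

Let $\bar x_{t+1}=\bar A\bar x_t+\bar B\bar u_t$ with $\bar x_0=x_S$. The vectors $\bar{\mathbf x},\bar{\mathbf u},\mathbf u,\mathbf w$ stack times $0,\dots,N-1$, and $\mathbf x$ stacks $x_1,\dots,x_N$. We use the policy

$$\mathbf u=\bar{\mathbf u}+\mathbf M\mathbf w,\tag{2}$$

where $\mathbf M$ is strictly block lower triangular. Subtracting the nominal dynamics from (1) and iterating gives

$$\mathbf x=\bar{\mathbf A}\bar{\mathbf x}+\bar{\mathbf B}\bar{\mathbf u}+(\bar{\mathbf A}_1+\mathbf A_\delta)\big(\mathbf\Delta_A\bar{\mathbf x}+\mathbf\Delta_B\mathbf u+(\bar{\mathbf B}\mathbf M+I)\mathbf w\big).\tag{3}$$

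Here $\bar{\mathbf A}=I_N\otimes\bar A$ and $\bar{\mathbf B}=I_N\otimes\bar B$. The matrices $\mathbf\Delta_A$ and $\mathbf\Delta_B$ are block diagonal, with blocks $A(\lambda_t)-\bar A$ and $B(\lambda_t)-\bar B$. The matrices $\bar{\mathbf A}_1$ and $\bar{\mathbf A}_1+\mathbf A_\delta$ are block lower triangular. For $0\le l\le k<N$, their $(k,l)$ blocks are $\bar A^{k-l}$ and $A(\lambda_k)\cdots A(\lambda_{l+1})$, respectively.

### 3.2 Constraint Tightening

Write the state and terminal constraints as $\mathbf F\mathbf x\le\mathbf f$. Suppose row $\mathbf F_i$ constrains $x_{k+1}$, and let $F$ be its nonzero block. For the $\infty$-norm, the offline bounds of [1] are

$$t^i_{\delta A}=\max_j\sum_{s=0}^k\|F\bar A^s\Delta_A^{(j)}\|_1,\qquad t^i_{\delta B}=\max_j\sum_{s=0}^k\|F\bar A^s\Delta_B^{(j)}\|_1,$$

$$t_0^i=\sum_{s=1}^k\max_{\Pi_s}\|F(\Pi_s-\bar A^s)\|_1,\qquad t_w^i=\sum_{s=1}^k\max_{\Pi_s}\|F\Pi_s\|_1,$$

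$$t_1^i=t_0^i\max_j\|\Delta_A^{(j)}\|,\qquad t_2^i=t_0^i\max_j\|\Delta_B^{(j)}\|,\qquad t_3^i=t_0^i\|\bar B\|,$$

where $\Pi_s$ ranges over products of $s$ vertex matrices $A(e_j)$. We call $t^i_{\delta A}$ and $t^i_{\delta B}$ the first-order bounds. With $w_{\max}=\max_{w\in\mathbb W}\|w\|$, define

$$\Gamma_i(\kappa)=(\kappa t^i_{\delta A}+t_1^i)\|\bar{\mathbf x}\|+(\kappa t^i_{\delta B}+t_2^i)\big(\|\bar{\mathbf u}\|+\|\mathbf M\|w_{\max}\big)+t_3^i\|\mathbf M\|w_{\max}.$$

For $N\ge2$, the program in [1, Section 3.5] minimizes a convex quadratic cost of the nominal trajectory subject to

$$\bar{\mathbf u}+\mathbf M\mathbf w\in\mathcal U^N\quad\text{for all }\mathbf w\in\mathbb W^N\tag{4}$$

and, for every row $i$,

$$\mathbf F_i(\bar{\mathbf A}\bar{\mathbf x}+\bar{\mathbf B}\bar{\mathbf u})+\max_{\mathbf w\in\mathbb W^N}\mathbf F_i(\bar{\mathbf A}_1\bar{\mathbf B}\mathbf M+I)\mathbf w+t_w^iw_{\max}+\Gamma_i(1)\le\mathbf f_i.\tag{5}$$

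**Proposition 1.** If $(\bar{\mathbf u},\mathbf M)$ satisfies (4) and (5), then so does $(\bar{\mathbf u},0)$, with the same cost.

*Proof.* The term $\mathbf F_i\mathbf w$ depends only on $w_k$. The term $\mathbf F_i\bar{\mathbf A}_1\bar{\mathbf B}\mathbf M\mathbf w$ depends only on $w_0,\dots,w_{k-1}$, which may be set to zero. So the maximum in (5) is smallest at $\mathbf M=0$, as is $\Gamma_i(1)$. Taking $\mathbf w=0$ in (4) gives $\bar{\mathbf u}\in\mathcal U^N$. The cost does not involve $\mathbf M$. ∎

The program of [1] therefore accepts only initial states for which it also accepts an open-loop plan. The reason is that $t^i_w$ bounds the whole effect of past disturbances, including the part that feedback could cancel. Keeping that part inside the maximum gives

$$\mathbf F_i(\bar{\mathbf A}\bar{\mathbf x}+\bar{\mathbf B}\bar{\mathbf u})+\max_{\mathbf w\in\mathbb W^N}\mathbf F_i\bar{\mathbf A}_1(\bar{\mathbf B}\mathbf M+I)\mathbf w+t_0^iw_{\max}+\Gamma_i(\kappa)\le\mathbf f_i.\tag{6}$$

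We denote by $\mathrm{MPC}(\kappa)$ the convex program with constraints (4) and (6). It has the same size as the program of [1] and needs no additional offline bounds. Without parametric uncertainty it reduces to the program of [2].

**Lemma 1.** If $(\bar{\mathbf u},\mathbf M)$ is feasible for $\mathrm{MPC}(\kappa)$, then (2) is a $\kappa$-safe disturbance feedback.

*Proof.* See Appendix A.1. ∎

### 3.3 Implementation from State Measurements

Once $x_{t+1}$ has been measured, the parameters consistent with the last transition form the polytope

$$\mathcal C_t=\{\lambda\in\Lambda_n:x_{t+1}-A(\lambda)x_t-B(\lambda)u_t\in\mathbb W\}.$$

The controller selects one of them and treats the remaining error as the disturbance. It keeps a vector $y_t\in\mathbb R^n$ that dominates all earlier selections.

**Algorithm 1 (State feedback implementation of $\psi$).** Set $y_0=\mathbf 1/n$. For $t=0,\dots,N-1$:

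1. Apply $u_t=\psi_t(\hat w_0,\dots,\hat w_{t-1})$ and measure $x_{t+1}$.
2. Let $(y_{t+1},\hat\lambda_t)$ solve the convex program
$$\min_{y,\lambda}\ \sum_{j=1}^n\Big(y_j\ln\frac{y_j}{y_{t,j}}-y_j\Big)\quad\text{s.t.}\quad y\ge\lambda,\ \ \lambda\in\mathcal C_t.\tag{7}$$
3. Set $\hat w_t=x_{t+1}-A(\hat\lambda_t)x_t-B(\hat\lambda_t)u_t$.

For $t\ge N$, apply $u_t=Kx_t$.

## 4 Robust Constraint Satisfaction and Its Limit

### 4.1 Upper Bound

**Theorem 1.** Consider an instance with $n$ vertices, and let $\kappa\ge1+\ln n$. If $\psi$ is a $\kappa$-safe disturbance feedback, then Algorithm 1 is a $1$-safe state feedback. In particular, any feasible point of $\mathrm{MPC}(\kappa)$ yields a state feedback that satisfies the constraints for all $t\ge0$, all constant parameters and all disturbances in $\mathbb W$.

*Proof.* See Appendix A.2. ∎

**Remark 1.** Algorithm 1 can serve as the backup policy in the shrinking horizon scheme of [1]. Whenever a new feasible plan is adopted, the algorithm is restarted from the current state with the remaining horizon.

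### 4.2 Lower Bound

**Theorem 2.** For every $\gamma>0$ there is an integer $n_0(\gamma)$ such that the following holds. Let $\kappa\ge1$, and suppose that either

1. $n\ge2$ and $\kappa<H_n$, or
2. $n\ge n_0(\gamma)$ and $\kappa\le1+\ln n-\gamma$.

Then there is an instance with $n$ vertices and a known input matrix in which $\mathrm{MPC}(\kappa)$ is feasible, but every state feedback violates the state constraints for some constant parameter and some disturbance sequence in $\mathbb W$.

*Proof.* See Section 5 and Appendix A.5. ∎

Together with Lemma 1, the two theorems give the threshold.

**Corollary 1.** For all $n$ we have $H_n\le\kappa_n^\star\le1+\ln n$, and

$$\kappa_n^\star=1+\ln n-o(1)\qquad(n\to\infty).$$

The same bounds hold for the infimum of the multipliers $\kappa\ge1$ for which feasibility of $\mathrm{MPC}(\kappa)$ always implies the existence of a $1$-safe state feedback.

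In particular, the equivalence of [2] does not extend to constant parametric uncertainty. Even an exact verification of (2) against all constant parameters does not imply that any implementable controller is safe.

**Remark 2.** If the true parameter is known to be a vertex, the corresponding threshold is exactly $H_n$. For the upper bound, let $\hat\lambda_t$ be uniform on the vertices consistent with all data so far. The $j$-th longest surviving vertex then never has weight above $1/j$. For the lower bound, the first case of Theorem 2 needs only vertex parameters. Since $1+\ln n-H_n\to0.42\ldots$, the full polytope is strictly harder than its vertices for large $n$.

## 5 The Worst-Case Instances

### 5.1 A Selection Game

An adversary announces nonempty polytopes $\Theta_1\supseteq\dots\supseteq\Theta_T$ in $\Lambda_n$, one at a time. After each announcement, a player answers with a point $\theta_t\in\Theta_t$. The adversary may react to earlier answers. We say that it *forces* $V$ if it can make the spread of $(\theta_t)$ at least $V$ against every player, using a fixed number $T$ of rounds and sets from a fixed finite list.

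**Lemma 2.**
(i) For every $n$, the adversary forces $H_n$.
(ii) For every $\gamma>0$ and all sufficiently large $n$, it forces a value greater than $1+\ln n-\gamma$.

*Proof.* See Appendix A.3. ∎

For (i), the adversary repeatedly discards the vertex with the largest weight. This loses a constant in the last few rounds. For (ii), each candidate parameter has a small second component. The adversary uses that component to charge the player for weight placed on a candidate, without discarding the candidate.

### 5.2 Embedding the Game in a Linear System

Fix $T\ge1$, a possibly empty list $\Theta^{(1)},\dots,\Theta^{(P)}$ of nonempty polytopes in $\Lambda_n$, and numbers $\kappa\ge1$, $D\ge1$ and $0<\eta<1/3$. Define

$$\mathcal V=\mathrm{conv}\Big(\{\pm(De_j,0):j\le n\}\cup\{\pm(\theta,e_p):p\le P,\ \theta\in\Theta^{(p)}\}\Big)\subset\mathbb R^{n+P}.$$

This is a full-dimensional symmetric polytope. Let $\|\cdot\|_{\mathcal V}$ be the norm with unit ball $\mathcal V$.

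The state is $x=(a,b,c,z)$, where $a=(a^1,\dots,a^{T+2})\in\mathbb R^{T+2}$ and $z=(z^1,\dots,z^T)$. The vectors $b,c,z^s$ and the input $u$ lie in $\mathbb R^{n+P}$. For a small $\varepsilon>0$, the dynamics are

$$\begin{aligned}
a^s_{t+1}&=a^{s+1}_t+\omega\quad(a^{T+3}:=0),&\qquad b_{t+1}&=\varepsilon a_t^1\,(\lambda_t,0)+v_t,\\
c_{t+1}&=u_t+\omega,&\qquad z^1_{t+1}&=b_t+u_t+\omega,\\
z^{s+1}_{t+1}&=z^s_t+\omega\quad(s<T).
\end{aligned}\tag{8}$$

Here $v_t\in\mathcal V$, and each $\omega$ denotes separate disturbance entries in $[-\varepsilon,\varepsilon]$. This defines $\mathbb W$. The term $\varepsilon a^1_t(\lambda_t,0)$ is the parametric uncertainty. The remaining terms define $\bar A$ and $\bar B$, which do not depend on $\varepsilon$.

Put $\beta=\kappa+2$ and

$$\mathcal Z(\xi)=\Big\{z:\ \sum_{j=1}^n\max_s|z^s_j|\le\kappa+\xi,\quad|z^s_{n+p}|\le\xi\ \text{ for all }s,p\Big\}.$$

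The constraint sets are $\mathcal U=\beta\mathcal V$ and

$$\mathcal X=\big\{x:\ \|a\|\le2/\varepsilon,\ \ \|b\|_{\mathcal V}\le\beta,\ \ \|c\|_{\mathcal V}+\beta\varepsilon a^1\le1+\beta+\eta,\ \ z\in\mathcal Z(2\eta)\big\}.\tag{9}$$

Finally, set $x_S=(\varepsilon^{-1}\mathbf 1,0,0,0)$, $N=T+2$ and $Kx=-b$.

The block $a$ acts as a timer. While it runs, the constraint on $c$ leaves just enough input to cancel the disturbance $v$. The register $z$ stores whatever is not cancelled, and its constraint measures the spread.

**Lemma 3.** For all sufficiently small $\varepsilon>0$, these data form an instance in which $\mathrm{MPC}(\kappa)$ is feasible. This remains true if the zero perturbation is added as one more vertex.

*Proof.* See Appendix A.4. ∎

The dimension and the number of facets of these instances can be exponential in $n$. We make no claim of sharpness in fixed dimension.

## 6 Comparison with Affine and Time-Varying Designs

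Despite the multiplier, the corrected program can be much less conservative than designs that use affine feedback or allow the parameters to vary.

**Theorem 3.** Let $n\ge5$ and $\alpha=(2+\ln n)/(n-1)$. There is an instance with $n$ vertices, one of them zero, and state dimension $O(n^2)$, in which $\mathrm{MPC}(1+\ln n)$ is feasible. Even after all vertex perturbations are multiplied by $\alpha$:

(a) no state feedback satisfies the state constraints for all time-varying parameters and all disturbances in $\mathbb W$;

(b) no affine state feedback, with memory and time-varying gains allowed, satisfies them for all constant parameters and all disturbances in $\mathbb W$.

*Proof.* See Appendix A.6. ∎

Consequently, any scheme whose feasibility certifies a controller of either kind is infeasible at $x_S$. This includes tube and System Level Synthesis schemes valid for time-varying parameters, and exact min-max dynamic programming for such parameters. By Proposition 1, it also includes the program (4)–(5) of [1]. The constraint sets in this example have exponentially many facets.

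**Remark 3.** The factor in (a) is asymptotically the largest possible for this program. Suppose zero is a vertex and $\mathrm{MPC}(\kappa)$ is feasible with $\kappa\le n$. Multiplying the vertices by $\kappa/n$ scales the first-order bounds by $\kappa/n$ and does not increase the other bounds. By Lemma 1, the same policy is $n$-safe for the scaled system, with the same terminal set. Algorithm 1 then implements it for time-varying parameters, because every sequence has spread at most $n$.

## 7 Conclusions

Under constant parametric uncertainty, a robust disturbance feedback need not have any safe state feedback counterpart. Robustness to parameter sequences of spread $1+\ln n$ is sufficient for one to exist, and this value is optimal up to an additive $o(1)$. For the $\infty$-norm tightening of [1], modified so that its gains are effective, the same number is the multiplier required on the first-order bounds. The exact value of $\kappa_n^\star$ for each fixed $n$ remains open, within an interval of length less than $0.43$.

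## A Appendix

### A.1 Proof of Lemma 1

Fix a parameter sequence of spread at most $\kappa$, and a row $i$ that constrains $x_{k+1}$. Then

$$\|\mathbf F_i\bar{\mathbf A}_1\mathbf\Delta_A\|_1\le\sum_{l=0}^k\sum_{j=1}^n\lambda_{l,j}\|F\bar A^{k-l}\Delta_A^{(j)}\|_1\le\sum_{j=1}^n\big(\max_l\lambda_{l,j}\big)\,t^i_{\delta A}\le\kappa t^i_{\delta A}.$$

In the same way, $\|\mathbf F_i\bar{\mathbf A}_1\mathbf\Delta_B\|_1\le\kappa t^i_{\delta B}$. Each product $A(\lambda_k)\cdots A(\lambda_{l+1})$ is a convex combination of vertex products, so $\|\mathbf F_i\mathbf A_\delta\|_1\le t_0^i$. Also $\|\mathbf u\|\le\|\bar{\mathbf u}\|+\|\mathbf M\|w_{\max}$.

Applying Hölder's inequality in (3) now bounds $\mathbf F_i\mathbf x$ by the left side of (6). The input constraints follow from (4). ∎

### A.2 Proof of Theorem 1

We have $\lambda^{\rm tr}\in\mathcal C_t$, so (7) is feasible. Its objective is continuous and coercive on $y\ge0$, so a minimizer exists.

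The $j$-th summand is strictly convex with its minimum at $y_{t,j}$. Hence

$$y_{t+1,j}=\max\{y_{t,j},\hat\lambda_{t,j}\}.$$

It follows that $1/n\le y_{t,j}\le1$ for all $t$, and that the spread of $(\hat\lambda_t)$ is at most $\sum_jy_{N,j}$.

The pair $(y,\lambda)=(\lambda^{\rm tr},\lambda^{\rm tr})$ is feasible in (7). First-order optimality therefore gives

$$\sum_j(\lambda_j^{\rm tr}-y_{t+1,j})\ln\frac{y_{t+1,j}}{y_{t,j}}\ge0.$$

Since $y'\ln(y'/y)\ge y'-y$ for positive numbers $y$ and $y'$, we obtain

$$\sum_j(y_{t+1,j}-y_{t,j})\le\sum_j\lambda_j^{\rm tr}\ln\frac{y_{t+1,j}}{y_{t,j}}.$$

Summing over $t$ yields

$$\sum_jy_{N,j}\le1+\sum_j\lambda_j^{\rm tr}\ln(ny_{N,j})\le1+\ln n.$$

By construction, $\hat w_t\in\mathbb W$, and the realized trajectory is exactly the trajectory of $\psi$ under the parameters $(\hat\lambda_t)$ and disturbances $(\hat w_t)$. These parameters have spread at most $\kappa$, so the trajectory is safe. The last claim follows from Lemma 1 and the invariance of $\mathcal X_N$. ∎

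### A.3 Proof of Lemma 2

We call $\max_t\theta_{t,j}$ the *contribution* of index $j$.

**Part (i).** Start with $S=\{1,\dots,n\}$. Announce $\Lambda(S)$, delete from $S$ an index where the answer is largest, and repeat. Each deleted index contributes at least $1/|S|$, for the current $S$. The total is at least $H_n$.

**Part (ii).** Fix an integer $k\ge2$. For an integer $r\ge2$, put

$$\delta=1/k,\qquad\rho=k^{1/r}-1,\qquad\varphi=(k-1)\rho.$$

Then $\delta\varphi=(1-\delta)\rho$ and $r\rho\ge\ln k$. Since $\varphi=O(1/r)$ for fixed $k$, we can fix $r$ so that $kr\varphi^2\le1$. In particular, $\varphi\le1/2$.

Let $n$ be large enough that $L=\lfloor n/k^2\rfloor\ge2kr\,2^{kr}$. Choose disjoint sets $R_1,\dots,R_k$ of $L$ *light* indices each. The remaining $n'=n-kL\ge n(1-1/k)$ indices are *heavy*.

*Phase 1.* Let $S$ be the set of heavy indices. While $|S|>k$, announce

$$(1-\delta)\Lambda(S)\oplus\delta\Lambda(R_1\cup\dots\cup R_k),$$

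and delete an index of $S$ where the answer is largest. The deleted indices contribute at least

$$(1-\delta)(H_{n'}-H_k).\tag{10}$$

Rename the surviving heavy indices $1,\dots,k$.

*Phase 2.* Number the rounds of this phase $t=1,2,\dots$. With the current sets $R_j$, announce

$$\mathrm{conv}\{(1-\delta)e_j+\delta e_i:\ j\le k,\ i\in R_j\}.$$

The answer determines $q_t\in\Lambda_k$ with $\theta_{t,j}=(1-\delta)q_{t,j}$ and $\sum_{i\in R_j}\theta_{t,i}=\delta q_{t,j}$.

In each round the adversary selects one heavy index $j_t$, as follows. Define

$$Q_{t,j}=\max_{s\le t}q_{s,j},\qquad I_{t,j}=\rho\sum_{s<t:\ j_s=j}q_{s,j},\qquad E_{t,j}=Q_{t,j}-I_{t,j}.$$

Choose $j_t$ to minimize $E_{t,j}$. For each $j\ne j_t$, delete from $R_j$ the $\lceil\varphi|R_j|\rceil$ indices where $\theta_t$ is largest.

End the phase after the first round $\tau$ in which some index $j^\star=j_\tau$ has been selected $r$ times. Then $\tau\le kr$. A set $R_j$ that has been reduced $s\le kr$ times has size at least

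$$(1-\varphi)^sL-s\ge\tfrac12(1-\varphi)^sL,\tag{11}$$

so no $R_j$ becomes empty.

Let $\bar E_t=\max_{s\le t}E_{s,j_s}$. We claim that

$$E_{t,j}\ge\bar E_t\qquad\text{for all }j\ne j_t.\tag{12}$$

If $\bar E_t=E_{t,j_t}$, this follows from the choice of $j_t$. Otherwise $t\ge2$ and $E_{t,j_t}<\bar E_t=\bar E_{t-1}$. By induction, every $j\ne j_{t-1}$ satisfies $E_{t,j}\ge E_{t-1,j}\ge\bar E_{t-1}$. Hence $j_t=j_{t-1}$, and (12) follows.

In a round with $j_t=j^\star$, we have $q_{t,j^\star}\le Q_{t,j^\star}\le\bar E_\tau+I_{t,j^\star}$. Therefore

$$I_{t+1,j^\star}+\bar E_\tau\le(1+\rho)(I_{t,j^\star}+\bar E_\tau).$$

There are $r$ such rounds, and $I_{t,j^\star}$ is unchanged in the others. Since $(1+\rho)^r=k$, we get $I_{\tau+1,j^\star}\le(k-1)\bar E_\tau$. Combining this with (12) gives

$$\sum_{j\ne j^\star}Q_{\tau,j}\ge(k-1)\bar E_\tau+\sum_{j\ne j^\star}I_{\tau+1,j}\ge\sum_{j=1}^kI_{\tau+1,j}=\rho\sum_{t=1}^\tau q_{t,j_t}.$$

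Thus the surviving heavy indices other than $j^\star$ contribute at least $\delta\varphi\sum_tq_{t,j_t}$. The light indices deleted in round $t$ contribute at least $\delta\varphi(1-q_{t,j_t})$. Together, these indices contribute at least

$$\delta\varphi\tau.\tag{13}$$

*Phase 3.* Announce $\{(1-\delta)e_{j^\star}\}\oplus\delta\Lambda(R_{j^\star})$, and delete the indices of $R_{j^\star}$ one at a time as in part (i). The index $j^\star$ contributes $1-\delta$.

The set $R_{j^\star}$ was reduced $\tau-r$ times in Phase 2. By (11) and $\ln(1-\varphi)\ge-\varphi-\varphi^2$, its remaining indices contribute at least

$$\delta H_{|R_{j^\star}|}\ge\delta\big(\ln(L/2)-\varphi(\tau-r)-1\big).\tag{14}$$

*Total.* The announced sets are nested and belong to a finite list. The number of rounds is bounded, and repeating the last set makes it fixed. The contributions above concern disjoint sets of indices. Adding (10), (13), (14) and $1-\delta$, the terms in $\tau$ cancel, and the spread is at least

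$$(1-\delta)\big(H_{n'}-H_k+1+r\rho\big)+\delta\big(\ln(L/2)-1\big).$$

Now use $H_{n'}-H_k\ge\ln(n'/(k+1))$, $r\rho\ge\ln k$ and $L\ge n/(2k^2)$. The spread is at least

$$1+\ln n-\ln\frac{k+1}{k-1}-\frac{2+\ln(4k^2)}{k}.$$

Choosing $k$ so that the last two terms total less than $\gamma$ proves (ii). ∎

### A.4 Proof of Lemma 3

All constants in this proof are independent of $\varepsilon$. The sets $\mathcal X$, $\mathcal U$ and $\mathbb W$ are polytopes with the origin in their interior, and $x_S\in\mathcal X$.

*Terminal set.* Under $u=-b$, all closed-loop matrices are strictly triangular in the order $a^{T+2},\dots,a^1,b,c,z^1,\dots,z^T$. They are therefore Schur stable, and every product of $d$ of them vanishes. Only finitely many of the inequalities defining $\mathcal X_N$ depend on the initial state, so $\mathcal X_N$ is a polytope if it is nonempty.

We show that $\mathcal X_N$ contains

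$$\Omega=\{a:\|a\|\le1\}\times\beta\mathcal V\times\beta\mathcal V\times\mathcal Z(\eta).$$

Start in $\Omega$ and apply $u=-b$, with any parameter sequence. For small $\varepsilon$ we have $\|a_t\|\le1+N\varepsilon\le2$, and $\|b_t\|_{\mathcal V}\le1+2\varepsilon\le\beta$ for $t\ge1$. Hence $u_t\in\mathcal U$ and $\|c_t\|_{\mathcal V}\le\beta+O(\varepsilon)$. The vector $z_t$ is within $T\varepsilon$ of a shift of $z_0$ padded with zeros, so $z_t\in\mathcal Z(2\eta)$. All constraints in (9) hold at all times, and $\Omega\subseteq\mathcal X_N$.

*Feasibility.* Take $\bar{\mathbf u}=0$, and let $\mathbf M$ represent $u_0=0$ and $u_t=-v_{t-1}$ for $t\ge1$. Then (4) holds. We have $\|\mathbf M\|=1$, $w_{\max}=D$ and $\|\bar{\mathbf x}\|=1/\varepsilon$. The nominal state is $(\bar a_t,0,0,0)$, with $0\le\bar a_t\le\varepsilon^{-1}\mathbf 1$ and $\bar a_N=0$.

Consider any row $F=(F_a,F_b,F_c,F_z)$ that constrains $x_t$. We bound the left side of (6) in three parts.

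- The first two terms equal the maximum of $Fx_t$ under this policy when the parametric term in (8) is removed. In that case $x_t$ is within $N\varepsilon$ of $\{\bar a_t\}\times\mathcal V\times\mathcal V\times\{0\}$.

- The matrix $\bar A$ moves a unit vector in $b_j$ successively through $z^1_j,\dots,z^T_j$. Hence
$$\kappa t^i_{\delta A}\|\bar{\mathbf x}\|\le\kappa\max_{j\le n}|F_{b,j}|+\kappa\max_{j\le n}\sum_s|F_{z^s,j}|\le\max_{b\in\kappa\mathcal V}F_bb+\max_{z\in\mathcal Z(0)}F_zz.$$

- We have $t_0^i=O(\varepsilon)\|F\|_1$, $t_1^i=\varepsilon t_0^i$, $t_3^i=t_0^i$ and $t_2^i=t^i_{\delta B}=0$. The remaining terms therefore total $O(\varepsilon)\|F\|_1$.

So there is a constant $C$, independent of $F$, such that the left side of (6) is at most $\max_{x\in\mathcal E_t}Fx$, where

$$\mathcal E_t=\big(\{\bar a_t\}\times(1+\kappa)\mathcal V\times\mathcal V\times\mathcal Z(0)\big)\oplus\{x:\|x\|\le C\varepsilon\}.$$

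For small $\varepsilon$, we have $\mathcal E_t\subseteq\mathcal X$ for all $t\le N$, and $\mathcal E_N\subseteq\Omega\subseteq\mathcal X_N$. Thus every row of (6) holds. Adding a zero vertex changes none of these estimates. ∎

### A.5 Proof of Theorem 2

By Lemma 2, the adversary forces some $V>\kappa$ in $T$ rounds, using a list $\Theta^{(1)},\dots,\Theta^{(P)}$. Apply Lemma 3 with this list, with $D=1$, and with $\eta<1/3$ so small that $\kappa+9\eta T<V$. Then $\mathrm{MPC}(\kappa)$ is feasible.

Suppose a state feedback satisfies the state constraints up to time $T+1$, for all constant parameters and all disturbances. We use it to construct a player.

Suppose the adversary has announced $\Theta^{(p_1)}\supseteq\dots\supseteq\Theta^{(p_t)}$. Take any constant parameter $\lambda\in\Theta^{(p_t)}$, set every $\omega$ to zero, and choose

$$v_{s-1}=-(\lambda,e_{p_s})\in\mathcal V,\qquad s=1,\dots,t.$$

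Since $\varepsilon a^1_s=1$ for $s\le T+1$, (8) gives $b_s=(0,-e_{p_s})$ for $1\le s\le t$. The states up to time $t$, and hence $u_t$, depend only on $p_1,\dots,p_t$ and not on $\lambda$.

Write $u_t=(g_t,h_t)\in\mathbb R^n\times\mathbb R^P$. The constraints on $c_{t+1}$ and $z^1_{t+1}$ give

$$\|u_t\|_{\mathcal V}\le1+\eta,\qquad h_{t,p_t}\ge1-2\eta.$$

Express $u_t/(1+\eta)$ as a convex combination of the points defining $\mathcal V$. Only the points $(\theta,e_{p_t})$ have a positive coordinate $n+p_t$. Their total weight $\mu$ is therefore at least $(1-2\eta)/(1+\eta)\ge1-3\eta$. Thus

$$\frac{g_t}{1+\eta}=\mu\theta_t+(1-\mu)g',\qquad\theta_t\in\Theta^{(p_t)},\quad\|g'\|_1\le1.$$

It follows that $\|g_t-\theta_t\|_1\le\eta+2(1-\mu)\le7\eta$. The player answers $\theta_t$.

After $T$ rounds, a single constant parameter in $\Theta^{(p_T)}$ produces the entire run. At time $T+1$, the first $n$ coordinates of $z^1,\dots,z^T$ are $g_T,\dots,g_1$. By (9),

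$$\sum_j\max_t\theta_{t,j}\le\sum_j\max_t|g_{t,j}|+7\eta T\le\kappa+2\eta+7\eta T<V.$$

This contradicts the choice of the adversary. ∎

### A.6 Proof of Theorem 3

Put $\kappa=1+\ln n$ and $T=n-1$, so that $\alpha T=\kappa+1$. Use the construction of Section 5.2 with $n-1$ in place of $n$, an empty list, and

$$D=2(\kappa+1)^2,\qquad\eta=\frac1{4(DT+2)}.$$

Add the zero vertex. The instance has $n$ vertices and dimension $O(n^2)$, and $\mathrm{MPC}(\kappa)$ is feasible by Lemma 3. Here $\mathcal V=\{v:\|v\|_1\le D\}$.

Now multiply the vertices by $\alpha$ and set every $\omega$ to zero. Let $\ell_t$ be the $t$-th coordinate of $b_t+u_t$. Any trajectory that satisfies (9) up to time $T+1$ has

$$\|u_t\|_1\le(1+\eta)D\quad(1\le t\le T),\qquad\sum_{t=1}^T|\ell_t|\le\kappa+2\eta.\tag{15}$$

**(a)** At time $t-1$, choose vertex $t$ and the disturbance $v_{t-1}=De_t$. Then $b_t=(D+\alpha)e_t$, so $\ell_t\ge\alpha-\eta D$. Summing over $t$ and using (15) gives $1\le\eta(DT+2)=1/4$, a contradiction.

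**(b)** Suppose an affine state feedback satisfies the state constraints for all constant parameters. The sequence $a_t$ is fixed. By induction, $\ell_t$ is an affine function of $(b_1,\dots,b_t)$, and this function does not depend on the parameter.

Under the zero vertex, $(b_1,\dots,b_t)$ ranges over all of $\mathcal V^t$, and $|\ell_t|\le\kappa+1$ there by (15). Evaluating at $\pm D(e_t,\dots,e_t)$ shows that the linear part of $\ell_t$ has absolute value at most $(\kappa+1)/D$ at $(e_t,\dots,e_t)$.

Under the constant vertex $t$, with $v_{s-1}=De_s$, the input bound in (15) gives

$$\ell_t(De_1+\alpha e_t,\dots,De_t+\alpha e_t)\ge\alpha-\eta D.$$

Hence

$$\ell_t(De_1,\dots,De_t)\ge\alpha-\eta D-\frac{\alpha(\kappa+1)}{D}.$$

The values on the left, for $t=1,\dots,T$, all occur on one trajectory: the one with the zero vertex and $v_{s-1}=De_s$. Summing and using (15) gives

$$\kappa+2\eta\ge\kappa+1-\eta DT-\tfrac12.$$

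Thus $\eta(DT+2)\ge1/2$, again a contradiction. ∎
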